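# BEATING THE OPTIMAL RUN LENGTH: THE MINIMAX RISK OF SEQUENTIAL STEADY-STATE ESTIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under squared error plus a linear sampling cost, a sequential estimator of a steady-state mean is called risk efficient if it matches the best fixed run length of a simulator who knows the autocovariance function. We determine what that simulator can achieve with arbitrary stopping rules while still reporting the sample mean. Suppose the output is stationary, has all moments and a positive spectral density, and is strongly mixing faster than every power. As the cost vanishes, the local minimax risk is $\Psi(e)$ times the fixed-length risk. Here $e$ is the share of the long-run variance that the sample autocovariances leave unexplained, and $\Psi$ is the value of a Brownian stopping problem. We have $\Psi(e)<1$ unless $e=1$, and $\Psi(e)\asymp e^{1/3}$. One index rule attains the bound whenever $e$ exceeds a chosen floor. The same law holds for known control means, and it comes from a general principle for asymptotically linear estimators in locally asymptotically normal models.

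## 1 INTRODUCTION

Let $\{Y_j, j\in\mathbb Z\}$ be stationary simulation output with mean $\mu$, autocovariance function $\gamma$, and time-averaged variance constant $\sigma^2=\sum_h\gamma(h)$. Stopping at time $T$ and reporting the sample mean $\bar Y_T$ incurs the risk

$$R_T(c):=A\,\mathbb E[(\bar Y_T-\mu)^2]+c\,\mathbb E[T].\tag{1}$$

As $c\to0$, the best run length fixed in advance is asymptotic to $N:=\sigma\sqrt{A/c}$, and its risk is asymptotic to $2cN$.

This risk has been the benchmark since Robbins (1959). Ghosh and Mukhopadhyay (1979) and Chow and Yu (1981) match it for independent data with unknown variance, and Fakhre-Zakeri and Lee (1992) match it for linear processes. Pasupathy and Yeh (2020) bring the problem to steady-state simulation. They derive $N$ for a hypothetical simulator who knows $\gamma$, imitate $N$ using batch means, and suggest that a general optimality principle lies behind their analysis.

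Their hypothetical simulator considers only fixed run lengths. But knowledge of $\gamma$ makes the errors of the sample autocovariances observable, and these errors can be correlated with $\bar Y_n-\mu$. The simulator can then see part of the error of the sample mean, and can stop when that part is small. We find the exact value of doing so.

We treat two kinds of side information. Write $u_j:=Y_j-\mu$.

**(K1) Known control means.** We also observe $X_j\in\mathbb R^d$, known to have mean zero. Its coordinates are denoted $q^h_j$, $h=1,\dots,d$. The case $d=0$ means that nothing is known.

**(K2) Known autocovariances.** We observe only $Y_j$, and $\gamma$ is known. We put $q_j^h:=u_ju_{j+h}-\gamma(h)$ for $h\ge0$.

For jointly stationary sequences let $\langle\xi,\eta\rangle:=\sum_k\operatorname{cov}(\xi_0,\eta_k)$ and $\|\xi\|^2:=\langle\xi,\xi\rangle$. For finitely supported $a$, let $q^a:=\sum_ha_hq^h$. The *efficiency* of the sample mean under the law $P$ of the observed process is

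$$e(P):=\inf_a\|u-q^a\|^2/\sigma^2\in[0,1].\tag{2}$$

We make two assumptions on $P$.

**A.1** The observed process is strictly stationary with all moments finite, and $\sigma^2>0$. Its strong mixing coefficients satisfy $\alpha(k)=O(k^{-r})$ for every $r$.

**A.2** In (K1), the matrix $(\langle q^g,q^h\rangle)$ is nonsingular. In (K2), $f_*:=\min_\omega\sum_h\gamma(h)\cos h\omega>0$.

A rule tailored to one process could exploit the value of $\mu$, so we measure risk locally uniformly. A family of strictly stationary laws $\{P_c\}$ *approaches* $P$ if the following hold.

- Each $P_c$ agrees with the side information exactly: $\mathbb EX_j=0$ in (K1), and its autocovariance function is $\gamma$ in (K2).
- Each moment, and each quantity $\sup_kk^r\alpha(k)$, is bounded uniformly in $c$.
- The finite-dimensional distributions of $P_c$ converge to those of $P$ as $c\to0$.

Let $\mathcal R(c;P_c)$ be a procedure's risk under $P_c$ divided by $2cN$, where $N$ is computed under $P$. The fixed run length $\lceil N\rceil$ has $\mathcal R\to1$. Finally, define

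$$\Psi(e):=\frac12\inf_{\tau>0}\mathbb E\left[\frac e\tau+(1-e)\frac{W_\tau^2}{\tau^2}+\tau\right],\tag{3}$$

where $\tau$ is a stopping time of a filtration in which $W$ is a standard Brownian motion.

**Theorem 1** Let $P$ satisfy A.1–A.2 in scenario (K1) or (K2), and let $e=e(P)$.

1. For any stopping times $T_c$, even randomized ones that depend on $P$, some family approaching $P$ gives $\bar Y_{T_c}$ the ratio $\liminf_{c\to0}\mathcal R(c;P_c)\ge\Psi(e)$. If arbitrary estimators are allowed, the same holds with $\sqrt e$ in place of $\Psi(e)$.
2. Fix a floor $e_0\in(0,1)$. The stopping time $T$ in (8) uses only the data, the side information, $A$, $c$ and $e_0$. Along every family approaching $P$, the estimator $\bar Y_T$ has $\limsup_{c\to0}\mathcal R(c;P_c)\le\Psi(e\vee e_0)$. The procedure (9) has the bound $\sqrt{e\vee e_0}$.

Since $e_0$ is arbitrary and $\Psi$ is continuous, the local minimax ratio is exactly $\Psi(e)$ for the sample mean and $\sqrt e$ for general estimators. Theorem 2 shows that $\sqrt e<\Psi(e)<1$ for $0<e<1$, and that $\Psi(0)=0$ and $\Psi(1)=1$. So when $\gamma$ is known, **the run length $N$ is first-order optimal if and only if**

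$$\sum_{k\in\mathbb Z}\mathbb E[u_0u_hu_k]=0\quad\text{for every }h\ge0.\tag{4}$$

Gaussian output satisfies (4), but the M/M/1 queue-length chain of Section 2 violates it at every load. When nothing is known, $e=1$, and no stopping rule or estimator improves on $2cN$ in the local minimax sense. Thus the classical benchmark is correct for the simulator who does not know $\gamma$. Unless (4) holds, it is too large for the hypothetical simulator who defines it.

Earlier optimality results, such as those of Bickel and Yahav (1968), Vardi (1979) and Woodroofe (1985), concern efficient estimators, and there the benchmark survives at first order. Martinsek (1983) shows that stopping can beat it for independent data, but only by the cost of a bounded number of observations. The gain here is proportional to the whole risk. Blanchet, Glynn, and Yang (2026) study stopping times with random scaling limits, with the aim of valid coverage rather than minimal risk.

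Several ingredients are borrowed. The lower bound follows the local minimax method of Hájek (1972), and its passage to a limiting stopping time follows Le Cam (1979) and Adusumilli (2023). The index is of the kind introduced by Gittins (1979). The estimator (9) is a control-variate adjustment (Lavenberg and Welch 1981); Müller, Schick, and Wefelmeyer (2001) treat such adjustments for constrained Markov chains. Improving an unadjusted mean by waiting for balanced controls resembles rerandomization (Morgan and Rubin 2012). To our knowledge, the law $\Psi$, its optimal rule, and the lower bounds with the entire autocovariance function held fixed are new.

## 2 A BROWNIAN PROCEDURE

Measure time in units of $N$. The normalized error of the sample mean behaves like $(\sqrt e\,B_t+\sqrt{1-e}\,W_t)/t$, where $B$ and $W$ are independent Brownian motions and only $W$ is visible. This leads to (3). To solve that problem, define the index

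$$\Gamma_e(z):=\sup_\tau\frac{e+(1-e)z^2-\mathbb E\left[e/\tau+(1-e)(z+W_\tau-W_1)^2/\tau^2\right]}{\mathbb E[\tau-1]},\tag{5}$$

where the supremum is over stopping times $\tau\ge1$ with $1<\mathbb E\tau<\infty$. Note that $\Gamma_1\equiv1$.

**Theorem 2** The following assertions hold.

1. $\Gamma_e(z)$ is continuous on $(0,1]\times\mathbb R$, and $e^2/4\le\Gamma_e(z)\le3+4z^2$.
2. For $e>0$, the infimum in (3) is attained by $\tau_e:=\inf\{t>0:t^2\ge\Gamma_e(W_t/\sqrt t)\}$.
3. $\Psi$ is continuous, concave and nondecreasing, with $\Psi(1)=1$. For $0<e<1$ we have $\sqrt e<\Psi(e)<1$. For all $e\in[0,1]$,
$$\tfrac1{15}\,e^{1/3}\le\Psi(e)\le\tfrac52\,e^{1/3}.$$

*Proof.* By Itô's formula, the numerator in (5) equals

$$\mathbb E\int_1^\tau\left\{\frac{2e-1}{t^2}+\frac{2(1-e)(z+W_t-W_1)^2}{t^3}\right\}dt.$$

It is nonpositive when $e=z=0$, so $\mathbb E\int_1^\tau2(W_t-W_1)^2t^{-3}dt\le\mathbb E[\tau-1]$. The ratios in (5) are therefore polynomials in $(e,z)$ of bounded degree with uniformly bounded coefficients. This gives continuity and the upper bound. The choice $\tau=2/e$ gives the lower bound.

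For part 2, first note a *delay argument*. In a state $(t,w)$ with $t<e/2$, continuing for one more unit of time lowers the expected loss by at least $e/t-2>0$. We may therefore start the problem at time $e/2$. From then on, the first two terms of the loss are continuous with an integrable supremum, and the third is a constant running cost.

By the theory of optimal stopping for Markov processes (Shiryaev 1978, Chapter 3), the value does not depend on the filtration. Moreover, the first entrance into the set where immediate stopping is optimal is an optimal time, provided it is finite. By Brownian scaling, continuing from $(t,z\sqrt t)$ until time $t\tau$ saves $1/t$ times the numerator in (5) and costs $t\,\mathbb E[\tau-1]$. The stopping set is thus $\{t^2\ge\Gamma_e(z)\}$, and $\tau_e<\infty$ by part 1.

For part 3, $\Psi$ is an infimum of affine functions and $\Psi\le1=\Psi(1)$, so it is concave and nondecreasing. Since $e/\tau+\tau\ge2\sqrt e$, we have $\Psi(e)\ge\sqrt e$. For $0<e<1$, equality would force $\tau_e=\sqrt e$ and $W_{\tau_e}=0$ almost surely, which is impossible.

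Next fix $s\in(0,1)$. Stop at $s$ if $W_s^2\le s$, and at $1/s$ otherwise. With $\varphi$ the standard normal density, direct calculation gives

$$\Psi(e)\le\tfrac12(s+s^{-1})-(1-e)\,\varphi(1)\,(s^{-1}-s^3).\tag{6}$$

When $e<1$, this is below one for $s$ close to one.

For the upper cube-root bound, let $\tau$ be the smaller of $1$ and the first zero of $W$ after time $t_0\le1$. The arcsine law gives $\mathbb P(\tau>t)\le\sqrt{t_0/t}$, so $\mathbb E\tau\le2\sqrt{t_0}$. Also $\mathbb E[W_\tau^2/\tau^2]=\mathbb EW_\tau^2=\mathbb E\tau$. Hence $2\Psi(e)\le e/t_0+4\sqrt{t_0}$. Take $t_0=e^{2/3}$, or let $t_0\to0$ if $e=0$. Concavity and the bounds proved so far give continuity on $[0,1]$.

For the lower cube-root bound it suffices to consider $0<e\le1/2$. Put $b=2\Psi(e)$, $\tau=\tau_e$ and $t_0=e/(2b)$. Markov's inequality for $1/\tau$ gives $\mathbb P(\tau>t_0)\ge1/2$. Since $\mathbb P(|W_1|>0.3)\ge3/4$,

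$$\mathbb E|W_\tau|\ge\mathbb E[|W_{t_0}|;\tau>t_0]\ge0.075\sqrt{t_0}.$$

On the other hand, $2|W_\tau|\le W_\tau^2/\tau^2+W_\tau^2+\tau$, so $\mathbb E|W_\tau|\le b$. Thus $b^3\ge0.0028\,e$. □

Two examples illustrate scenario (K2). For independent data with skewness $\kappa_3$ and kurtosis $\kappa_4>1$, we have $e=1-\kappa_3^2/(\kappa_4-1)$. Exponential data give $e=1/2$, and (6) with $s=3/4$ gives $\Psi(1/2)<0.94$.

Next consider the uniformized M/M/1 queue-length chain with load $\rho<1$. It is reversible and geometrically ergodic, and satisfies A.1–A.2. Let $Y$ have its geometric stationary law. For a centered function $F$ of the state, put $\tilde F(x)=\mathbb EF(x+1+Y)$. Solving Poisson's equation gives

$$\langle F,G\rangle=\frac{2\rho(1+\rho)}{(1-\rho)^2}\,\mathbb E[\tilde F(Y)\tilde G(Y)]-\mathbb E[F(Y)G(Y)].$$

Here $\tilde u(x)=x+1$ and $\tilde q^0(x)=(x+1)^2$. Since $\mathbb E(Y+1)^3\ge1/(1-\rho)$ and $\mathbb Eu^3=\rho(1+\rho)/(1-\rho)^3$, we get $\langle u,q^0\rangle>0$ at every load. As $\rho\to1$, the squared long-run correlation of $u$ and $q^0$ tends to $(3!)^2/(2!\,4!)=3/4$. So $e\le1/4+o(1)$, and (6) with $s=2/3$ gives $\Psi(e)<0.87$ in heavy traffic. These numerical bounds come from a rule that looks at the data only once.

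## 3 PROPOSED STOPPING RULE

### 3.1 Estimating the Visible Error

Put $K=\sqrt{A/c}$, $m=\lceil\log\log K\rceil$ and $n_0=\lfloor\sqrt K\rfloor$, for $c$ small. Let $\mathcal A$ be the set of integer vectors $a$ with all $|a_h|\le m$, indexed by $1\le h\le d$ in (K1) and by $0\le h\le m$ in (K2). Then $|\mathcal A|=K^{o(1)}$. Write $b_a=\langle u,q^a\rangle$ and $s_a=\|q^a\|$.

The first $n_0$ observations form a pilot sample. Compute $u_j$ and $q_j^h$ for $j\le n_0-m$, with the pilot mean in place of $\mu$, and cut them into non-overlapping batches of size $\lfloor K^{1/4}\rfloor$. Estimate $\langle\xi,\eta\rangle$ by averaging over batches the product of the two batch sums, divided by the batch size. This gives $\hat\sigma^2$, $\hat b_a$ and $\hat s_a^2$.

Let $\hat a$ maximize $\hat b_a/\hat s_a$ among the $a\in\mathcal A$ with $\hat s_a\ge1$. Set

$$\hat r:=\frac{\hat b_{\hat a}}{\hat\sigma\hat s_{\hat a}}\in[0,1],\qquad\hat e:=e_0\vee(1-\hat r^2),\qquad Z_n:=\frac1{\hat s_{\hat a}\sqrt n}\sum_{j=2n_0+1}^{n-m}q_j^{\hat a},\tag{7}$$

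where $\bar Y_n$ replaces $\mu$ in the last sum. If no such $a$ exists, or if $\hat\sigma=0$, set $\hat r=0$ and $Z_n=0$. The proposed stopping time is

$$T:=\lceil mK\rceil\wedge\min\left\{n\ge K/m:\ n\ge\sqrt{\frac Ac}\;\hat\sigma\,\sqrt{\Gamma_{\hat e}(Z_n)}\right\}.\tag{8}$$

This is the usual plug-in rule with one extra factor, which reacts to the visible part of the error.

If the estimator may be changed, let $T'$ be the integer in $[K/m,mK]$ nearest to $\hat\sigma K\sqrt{\hat e}$. Stop at $T'$ and report

$$\bar Y_{T'}-\hat\sigma\hat rZ_{T'}/\sqrt{T'}.\tag{9}$$

Both stopping times are unaffected by adding a constant to the output.

### 3.2 Asymptotic Properties of the Estimates

In the next lemma, $\mu$ denotes the mean under $P_c$.

**Lemma 1** Let $P$ satisfy A.1–A.2, and let $\{P_c\}$ approach $P$. Then $\hat\sigma\to\sigma$ in probability, and the losses of (8) and (9), divided by $cN$, are uniformly integrable as $c\to0$. Every sequence $c\to0$ has a subsequence along which, locally uniformly in $t>0$,

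$$\left(\hat r,\ \frac{t\sqrt N}{\sigma}(\bar Y_{\lfloor Nt\rfloor}-\mu),\ \sqrt t\,Z_{\lfloor Nt\rfloor}\right)\Rightarrow\left(\sqrt{1-e'},\ \sqrt{e'}B_t+\sqrt{1-e'}\,W_t,\ W_t\right).\tag{10}$$

Here $e'\le e(P)$ is a random variable, and $e'$, $B$, $W$ are independent. When $d=0$ in (K1), we have $e'=1$ and the third coordinate is omitted.

*Proof.* Constants $C$ may depend on the family and on the order of a moment, but not on $c$ or $a$. The quantities $b_a$ and $s_a$ are computed under $P_c$.

*Cumulants.* Suppose a collection of products of observations splits into two groups separated by a time gap $k$. Davydov's covariance inequality (Doukhan 1994) shows that making the groups independent changes each joint moment by at most $C\alpha(k)^{1/2}$. Their joint cumulant therefore obeys the same bound. Splitting at the largest gap gives, for sequences $\xi^i$ chosen from $u$ and the $q^h$ used in $\mathcal A$,

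$$\sum_{k_2,\dots,k_r}\Big(1+\max_i|k_i|\Big)\left|\operatorname{cum}(\xi^1_0,\xi^2_{k_2},\dots,\xi^r_{k_r})\right|\le Cm^C.\tag{11}$$

The factor $m^C$ is absent if only observed coordinates are involved. By dominated convergence, the variance constant under $P_c$ tends to $\sigma^2$. Likewise, for fixed $a$, the quantities $b_a$ and $s_a$ tend to their values under $P$.

Let $a\in\mathcal A$ have $s_a\ge1/2$. A sum of $n$ consecutive terms of $q^a/s_a$ has variance $n+O(m^C)$, and its higher cumulants are $O(nm^C)$. Its $2r$th moment is therefore at most $C(n+m^C)^r$. We apply the maximal inequality of Móricz (1976): if all sums of $n$ consecutive terms have $2r$th moment $O(n^r)$, with $r>1$, then so do their running maxima. We use it on blocks of length $\lfloor K^{1/4}\rfloor$, within which the fluctuations are negligible. This gives tightness of the partial-sum process on the scale $N$. It also bounds all moments of the normalized maxima over ranges of length at least a constant times $N$.

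The same holds for $u$. Cumulants of order at least three of the normalized sums vanish in the limit. Hence, uniformly in $a$, the partial-sum processes of $u/\sigma$ and $q^a/s_a$ are asymptotically standard Brownian motions with correlation $b_a/(\sigma s_a)$.

*The pilot.* With the true centering, (11) shows that each estimated inner product among $u$ and the $q^h$ has bias $O(m^CK^{-1/4})$ and variance $O(m^CK^{-1/4})$. Centering at the pilot mean changes the normalized batch sums by $O(m^CK^{-1/8})$ in $L^4$. Let $\mathcal G$ be the event that all these estimates are within $K^{-1/16}$ of their targets. Then $P_c(\mathcal G^c)=O(K^{-1/9})$, and on $\mathcal G$ the errors in $\hat\sigma^2$, $\hat b_a$ and $\hat s_a^2$ tend to zero uniformly over $\mathcal A$.

Unless $d=0$, some $a$ has $s_a>0$ under $P$. In (K2), this holds because $\|q^h\|^2\to\sum_k\gamma(k)^2$ as $h\to\infty$. Under $P$, the number $\sqrt{1-e(P)}$ is the supremum of $b_a/(\sigma s_a)$. By scaling, we may restrict that supremum to integer vectors with $s_a\ge2$, and each such vector eventually belongs to $\mathcal A$. So on $\mathcal G$,

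$$s_{\hat a}\ge\tfrac12,\qquad\hat r=\frac{b_{\hat a}}{\sigma s_{\hat a}}+o(1)\ge\sqrt{1-e(P)}-o(1).$$

*Separating the pilot from the run.* Replacing $\bar Y_n$ by $\mu$ changes $Z_n$ by $O(m^CK^{-1/2})$ in every $L^r$, uniformly over $K/m\le n\le\lceil mK\rceil$. The first $2n_0$ terms of $\bar Y_{\lfloor Nt\rfloor}$ are also negligible. If each $F_a$ depends only on observations after time $2n_0$, Davydov's inequality gives

$$\Big|\mathbb E[F_{\hat a};\mathcal G]-\sum_aP_c(\hat a=a,\mathcal G)\,\mathbb EF_a\Big|\le C|\mathcal A|\,\alpha(n_0)^{1/2}\max_a\|F_a\|_{L^2}.\tag{12}$$

Since $|\mathcal A|\alpha(n_0)^{1/2}\to0$ faster than every power of $K$, the uniform invariance principle yields (10) along any subsequence on which $\hat r$ converges in law. Inequality (12) also bounds all moments of $\mathbb I_{\mathcal G}\max_{xN/2\le n\le xN}|Z_n|$, uniformly for $x$ bounded away from zero and $xN\le\lceil mK\rceil$.

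*Uniform integrability.* Both run lengths lie in $[K/m,\lceil mK\rceil]$, so the normalized losses have $L^2$ norm $O(m^C)$. The event $\mathcal G^c$ therefore contributes $o(1)$ to their expectations.

On $\mathcal G$, both run lengths eventually exceed $e_0N/3$, and $\sup_{n\ge e_0N/3}\sqrt N|\bar Y_n-\mu|$ has bounded moments. On $\mathcal G$ we also have $T'\le2N$, so $Z_{T'}$ has bounded moments there. Finally, for large $x$, the bound $\Gamma_e(z)\le3+4z^2$ shows that $T>xN$ implies $|Z_{\lfloor xN\rfloor}|>x/4$ on $\mathcal G$. Hence $P_c(T>xN,\mathcal G)\le Cx^{-4}$. □

## 4 OPTIMALITY OF THE PROPOSED STOPPING RULE

### 4.1 A General Principle

This subsection applies to any estimand and any adapted estimators $\hat\mu_n$, scaled to have asymptotic variance one. Consider models $\{P_{N,v}:|v|\le H_N\}$, where $H_N\to\infty$, with filtration $(\mathcal F_n)$ and estimands $\mu_{N,v}$. The following condition is a sequential form of local asymptotic normality, for a regular estimator with efficiency $e\in(0,1]$.

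**(LAN)** Under $P_{N,0}$ there is an $(\mathcal F_{\lfloor Nt\rfloor})$-martingale $(M^N_t,S^N_t)$ whose second moments are bounded in $N$ for each $t$. It converges weakly to a Brownian motion $(M,S)$ started at zero, with $\operatorname{var}M_1=1$ and $\operatorname{var}S_1=\operatorname{cov}(M_1,S_1)=e$. For every fixed $v$:

(a) $\sqrt N(\mu_{N,v}-\mu_{N,0})\to ev$.

(b) $\sqrt N(\hat\mu_{\lfloor Nt\rfloor}-\mu_{N,0})-M_t^N/t\to0$ in $P_{N,0}$-probability, locally uniformly in $t>0$.

(c) For each $t$, $P_{N,v}$ has a density with respect to $P_{N,0}$ on $\mathcal F_{\lfloor Nt\rfloor}$, and this density equals $\exp(vS_t^N-ev^2t/2)+o_{P_{N,0}}(1)$.

**Theorem 3** The following assertions hold.

1. Under (LAN), any stopping times $T_N$ satisfy
$$\liminf_{N\to\infty}\sup_{|v|\le H_N}\mathbb E_{N,v}\left[N(\hat\mu_{T_N}-\mu_{N,v})^2+T_N/N\right]\ge2\Psi(e).$$
If $\hat\mu_{T_N}$ is replaced by any $\mathcal F_{T_N}$-measurable estimator, the bound is $2\sqrt e$.

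2. Consider any sequence of laws with estimands $\mu_N$, and fix $e_0\in(0,1)$. Let $Z_n$ be adapted. Let $\hat N$ and $\hat e\in[e_0,1]$ be known by time $o(N)$, with $\hat N/N\to1$ in probability. Suppose that, locally uniformly in $t>0$,
$$\left(\hat e,\ t\sqrt N(\hat\mu_{\lfloor Nt\rfloor}-\mu_N),\ \sqrt tZ_{\lfloor Nt\rfloor}\right)\Rightarrow\left(e'\vee e_0,\ \sqrt{e'}B_t+\sqrt{1-e'}\,W_t,\ W_t\right),$$
with $e'\in[0,1]$, $B$ and $W$ independent. Put $T=\min\{n:n\ge\hat N\sqrt{\Gamma_{\hat e}(Z_n)}\}$. Then $N(\hat\mu_T-\mu_N)^2+T/N$ converges in law to a variable with mean at most $2\,\mathbb E\Psi(e'\vee e_0)$.

If an efficient estimator $\tilde\mu_n$ is available and $e<1$, the natural choice in part 2 is $Z_n=\sqrt n(\hat\mu_n-\tilde\mu_n)/\sqrt{1-e}$.

*Proof of part 1.* Pass to a subsequence along which the supremum tends to its lower limit $b$, which we may assume finite. Let $D_N$ be $\sqrt N$ times the difference between the reported estimate and $\mu_{N,0}$. Under $P_{N,0}$, both $D_N$ and $T_N/N$ are tight. So we may assume that

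$$(M^N,S^N,T_N/N,D_N)\Rightarrow(M,S,\tau,D).$$

Let $(\mathcal G_t)$ be the right-continuous filtration generated by the process $(M_t,S_t,\tau\wedge t,D\,\mathbb I\{\tau<t\})$. Its prelimit version is $\mathcal F_{\lfloor Nt\rfloor}$-measurable. By the second-moment bound, the martingale property passes to the limit, first at times that are not atoms of $\tau$ and then at all times by continuity. Lévy's characterization makes $(M,S)$ a $(\mathcal G_t)$-Brownian motion. Moreover, $\tau$ is a stopping time and $D$ is $\mathcal G_\tau$-measurable. Write $M=S+\sqrt{1-e}\,W$, where $W$ is a $(\mathcal G_t)$-Brownian motion independent of $S$, enlarging the space if $e=1$.

Put $\Lambda_t(v)=\exp(vS_t-ev^2t/2)$. The densities in (c) and their limits have mean one, so the densities are uniformly integrable. If $t$ is not an atom of $\tau$, then Markov's inequality and Fatou's lemma give

$$\mathbb E[\Lambda_t(v);\tau<t]\ge1-b/t,\qquad\mathbb E[\Lambda_t(v)\{(D-ev)^2+\tau\};\tau<t]\le b.$$

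Apply optional stopping and let $t\to\infty$. For every real $v$, we obtain

$$\mathbb E\Lambda_\tau(v)=1,\qquad\mathbb E[\Lambda_\tau(v)\{(D-ev)^2+\tau\}]\le b.$$

Now give $v$ the prior $N(0,\kappa^2)$, and let $\mathbb Q$ be the joint law obtained by weighting with $\Lambda_\tau(v)$. By Girsanov's theorem, $W$ remains a Brownian motion under $\mathbb Q$. Given $\mathcal G_\tau$, the parameter $v$ is normal with mean $\hat v=S_\tau/(e\tau+\kappa^{-2})$ and variance $1/(e\tau+\kappa^{-2})$. With $\varepsilon=1/(e\kappa^2)$, it follows that

$$b\ge\mathbb E_{\mathbb Q}\left[(D-e\hat v)^2+\frac e{\tau+\varepsilon}+\tau\right]\ge2\sqrt e-\varepsilon.\tag{13}$$

Letting $\kappa\to\infty$ proves the bound for arbitrary estimators.

If the estimate is $\hat\mu_{T_N}$, then (b) gives $\tau D=M_\tau$. This identity also holds when $\tau=0$. Hence

$$\tau(D-e\hat v)=\sqrt{1-e}\,W_\tau+\hat v/\kappa^2,\qquad\mathbb E_{\mathbb Q}\hat v^2\le\kappa^2.$$

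For $t_0\ge\varepsilon$, Minkowski's inequality and (13) give

$$\sqrt b+\frac1{\kappa t_0}\ge\sqrt J,\qquad J:=\mathbb E_{\mathbb Q}\left[\frac e{\tau+t_0}+\frac{(1-e)W_\tau^2}{(\tau+t_0)^2}+\tau\right].$$

By the delay argument of Section 2, we can modify $\tau$ so that $\tau+t_0\ge e/2$ without increasing $J$. Prefix $W$ with an independent Brownian path of duration $t_0$. Then $t_0+\tau$ is admissible in (3), and its expected loss is at most $J+t_0+4t_0/e^2$. Thus $J\ge2\Psi(e)-t_0-4t_0/e^2$. Let $\kappa\to\infty$ and then $t_0\to0$.

*Proof of part 2.* Use a Skorokhod representation, condition on $e'$, and write $e''=e'\vee e_0$. Define

$$\tau^\lambda:=\inf\{t>0:t^2\ge\lambda\Gamma_{e''}(W_t/\sqrt t)\}.$$

This is nondecreasing in $\lambda$, and by scaling it has the law of $\sqrt\lambda\,\tau_{e''}$. Hence $\tau^\lambda\downarrow\tau_{e''}$ almost surely as $\lambda\downarrow1$.

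For $\lambda>1$, the inequality defining $\tau_{e''}$ holds strictly at time $\tau^\lambda$. It fails strictly on compact subsets of $(0,\tau_{e''})$. Since $\Gamma$ is continuous and $T\ge e_0\hat N/2$, it follows that $T/N\to\tau:=\tau_{e''}$. The limiting loss has conditional mean

$$e'\,\mathbb E[1/\tau]+(1-e')\,\mathbb E[W_\tau^2/\tau^2]+\mathbb E\tau.$$

If $e'\ge e_0$, this equals $2\Psi(e')$. Otherwise $\tau=\tau_{e_0}$, and we regard the expression as an affine function of $e'$. It is at least $2$ at $e'=1$, and equals $2\Psi(e_0)<2$ at $e'=e_0$. So it is at most $2\Psi(e_0)$ for $e'<e_0$. □

### 4.2 Least Favorable Processes

It remains to find alternatives that move the mean while preserving the side information. In (K2), infinitely many constraints must hold exactly. We first make the process regenerative, then tilt its cycles, and finally repair all the autocovariances at once with a small Gaussian component.

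**Lemma 2** Let $P$ satisfy A.1–A.2, with $\sigma=1$ and $e=e(P)>0$. There are models satisfying (LAN) with this $e$, with $\hat\mu_n=\bar Y_n$, and with $\mu_{N,v}$ the steady-state mean. The first $n$ observations are $\mathcal F_n$-measurable. For every choice of $|v_N|\le H_N$, the laws of the observed process under $P_{N,v_N}$ approach $P$.

*Proof.* Take $\mu=0$ and fix $\delta\in(0,1/2)$.

*Step 1: the score.* A *block* consists of a length $\ell$, with $\mathbb P(\ell>k)=(1-p)^k$, together with a copy of the first $\ell$ observations under $P$. Let $U$ be the sum of the $u_j$ in the block. Let $Q_h$ be the sum of those $q_j^h$ that involve only observations in the block. These variables have mean zero given $\ell$. Put $Q^a=\sum_ha_hQ_h$ and $(F,F')_p:=p\,\mathbb E[FF']$.

A set of times whose extremes are $k$ apart fits inside the block in $\mathbb E(\ell-k)^+=(1-p)^k/p$ ways on average. So the products $(\cdot,\cdot)_p$ of $U$ and the $Q_h$ are given by the same series as the corresponding products $\langle\cdot,\cdot\rangle$, with each term multiplied by a power of $1-p$. In (K2),

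$$\operatorname{cov}(q_0^g,q_k^h)=\gamma(k)\gamma(k+h-g)+\gamma(k+h)\gamma(k-g)+\operatorname{cum}(Y_0,Y_g,Y_k,Y_{k+h}).$$

The sum of its absolute value over $(k,h)$ is bounded uniformly in $g$. Schur's test therefore gives, uniformly in $p$,

$$\|q^a\|^2\le C\sum_ha_h^2,\qquad(Q^a,Q^a)_p\le C\sum_ha_h^2.\tag{14}$$

In (K1), these bounds are immediate.

Let $u^\perp$ be the residual of $u$ after projection onto the closed span of the $q^h$. Then $\|u^\perp\|^2=\langle u,u^\perp\rangle=e$, and $u^\perp$ is orthogonal to every $q^h$. We make three successive approximations.

- Choose $a$ so that $u-q^a$ is close to $u^\perp$. By (14), the vector $(\langle u-q^a,q^h\rangle)_h$ has small Euclidean norm.
- Take $p$ small. By dominated convergence, the products involving $U-Q^a$ are close to those involving $u-q^a$. For the vector indexed by $h$, the absolute errors have a small sum.
- Approximate $U-Q^a$ in the norm of $(\cdot,\cdot)_p$ by a bounded function $\psi$ that has mean zero given $\ell$ and vanishes when $\ell$ exceeds some $L$. By (14), this changes the vector little in Euclidean norm.

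Writing $w_h:=(\psi,Q_h)_p$, we can thus arrange that $p\le\delta$ and

$$|(U,U)_p-1|,\ \ |(\psi,\psi)_p-e|,\ \ |(\psi,U)_p-e|\le\delta,\qquad\sum_hw_h^2\le\delta^4.\tag{15}$$

In (K2), we also require $p\sum_h|h\gamma(h)|\le\delta f_*/4$, and we note that $w_h=0$ for $h\ge L$.

In (K1), we can make $w=0$. Approximate each $Q_g$ by a function $\tilde Q_g$ of the same type as $\psi$. The matrix $((\tilde Q_g,Q_h)_p)$ is then close to the nonsingular matrix in A.2. Subtracting an arbitrarily small combination of the $\tilde Q_g$ from $\psi$ removes $w$.

*Step 2: the tilted process.* Start a new block at each integer time independently with probability $p$. Call the set of starting times the *pattern*. Given the pattern, fill the blocks independently, each with density $1+\theta\psi$ relative to its original law. For small $|\theta|$ this defines a strictly stationary process $V^\theta$. Its absolute moments are at most twice those under $P$.

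The output coordinate of $V^\theta$ has mean $\theta(\psi,U)_p$. In (K1), its controls have mean $\theta w=0$. In (K2),

$$\operatorname{cov}(V^\theta_0,V^\theta_h)=(1-p)^{|h|}\gamma(h)+\theta w_{|h|}+\theta^2\beta_h,\tag{16}$$

where $\beta_h$ does not depend on $\theta$ and vanishes for $|h|>2L+2$. Indeed, pairs of times in the same block give the first two terms. Pairs in different blocks contribute through the conditional means given the pattern. Each such mean is proportional to $\theta$, vanishes in blocks longer than $L$, and depends only on the pattern within distance $L+1$.

We next bound the mixing coefficients. Let $E$ and $E'$ be events determined by $V^\theta$ at times $\le0$ and $\ge k$, respectively. If $k>2L+2$, a block meeting both half-lines is untilted. So, given the pattern, the covariance of the indicators of $E$ and $E'$ is at most $\alpha(k)$ in absolute value. Their conditional probabilities depend on disjoint parts of the pattern and are therefore independent. Hence the $k$th mixing coefficient of $V^\theta$ is at most $\alpha(k)$.

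If $k\le2L+2$, first remove the tilt from the blocks meeting $[0,k]$. This costs at most $(k+1)|\theta|\sup|\psi|$ in total variation, and the same argument then applies. Thus, for $|\theta|$ small enough, all mixing coefficients of $V^\theta$ are at most $\alpha(k)+2^{-k}$.

In (K1), we take $V^\theta$ as the observed process.

*Step 3: restoring the autocovariances in (K2).* Let $G^\theta$ be a centered stationary Gaussian process, independent of $V^\theta$, with autocovariance function

$$\gamma^G_\theta(h):=\gamma(h)-(1-\delta)\operatorname{cov}(V^\theta_0,V^\theta_h).$$

By (16) and the choice of $p$, for $|\theta|$ small enough,

$$\min_\omega\sum_h\gamma_\theta^G(h)\cos h\omega\ge\frac{\delta f_*}2,\qquad|\gamma_\theta^G(h)|\le\delta\left\{(1+|h|)|\gamma(h)|+2^{-|h|}\right\}.\tag{17}$$

In particular, $G^\theta$ exists. The observed process $Y^\theta:=\sqrt{1-\delta}\,V^\theta+G^\theta$ has autocovariance function exactly $\gamma$.

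For a Gaussian process, the strong mixing coefficient is bounded by the maximal correlation between linear functions of the past and of the future (Kolmogorov and Rozanov 1960). At lag $k$, that correlation is at most $2(\delta f_*)^{-1}\sum_{h\ge k}|\gamma^G_\theta(h)|$. The factors of $\delta$ cancel by (17), so the bound decays faster than every power, uniformly in $\delta$. The mixing coefficient of a sum of independent processes is at most the sum of their coefficients. Hence $Y^\theta$ satisfies moment and mixing bounds that do not depend on $\delta$.

The Gaussian component carries almost no information about $\theta$. Take $\theta=v/\sqrt N$, and let $\Sigma_\theta$ be the covariance matrix of $n\le Nt$ consecutive values of $G^\theta$. By (16) and (17), the operator norm of $\Sigma_0^{-1/2}(\Sigma_\theta-\Sigma_0)\Sigma_0^{-1/2}$ tends to zero as $N\to\infty$. The Kullback–Leibler divergence between the two Gaussian laws is then at most the squared Frobenius norm of this matrix. By (15), that is at most

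$$\frac{4n}{\delta^2f_*^2}\sum_{h\in\mathbb Z}(\theta w_{|h|}+\theta^2\beta_h)^2\le\frac{16\,tv^2\delta^2}{f_*^2}+o(1).\tag{18}$$

*Step 4: verifying (LAN).* Let $P_{N,v}$ correspond to $\theta=v/\sqrt N$. Let $\mathcal F_n$ reveal the whole pattern, the contents of all blocks meeting $[1,n]$, and, in (K2), the Gaussian values at times $1,\dots,n$. Let $\sqrt NM_t^N$ and $\sqrt NS_t^N$ be the sums of $U$ and $\psi$ over the blocks starting in $[1,Nt]$.

Under $P_{N,0}$, these sums are martingales. By Donsker's theorem and the renewal law of large numbers, $(M^N,S^N)$ converges to a Brownian motion whose covariance entries are the three products in (15). Since $\psi$ is bounded, the block likelihood ratio satisfies

$$\log\prod(1+\theta\psi)=vS_t^N-\tfrac12v^2t(\psi,\psi)_p+o_P(1),$$

uniformly for bounded $v$ and $t$. The incomplete blocks at the two ends of the run contribute $o_P(1)$ to the normalized partial sums.

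In (K2), (18) and Pinsker's inequality put the Gaussian likelihood ratio within $O(|v|\delta\sqrt t)+o(1)$ of one in $L^1$. By (17), the normalized Gaussian partial sums converge to a Brownian motion with variance parameter $O(\delta)$. Finally, $\sqrt N\mu_{N,v}=v(\psi,U)_p$, multiplied by $\sqrt{1-\delta}$ in (K2).

Thus, for fixed $\delta$, each requirement of (LAN) holds as $N\to\infty$ up to an error that vanishes as $\delta\to0$, uniformly for bounded $v$ and $t$. Take $\delta=1/j$ and $H_N=j$, where $j=j(N)\to\infty$ slowly enough for the following to hold:

- all the smallness conditions on $\theta$ are met for $|\theta|\le j/\sqrt N$, and $j\sup|\psi|/\sqrt N\to0$;
- the $o(1)$ and $o_P(1)$ remainders above tend to zero uniformly for $|v|\le j$ and $1/j\le t\le j$;
- the Prokhorov distance of $(M^N,S^N)$ from its fixed-$\delta$ limit tends to zero.

Then (LAN) holds. On any fixed time window, the probability of a restart, the effect of the tilt, and the variance of $G^\theta$ all tend to zero. So the observed laws approach $P$. □

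We can now prove the main result.

*Proof of Theorem 1.* Rescale so that $\sigma=1$. For a procedure that stops at $T$ and reports $\hat\mu$, we then have $2\mathcal R=\mathbb E[N(\hat\mu-\mu)^2+T/N]$.

Part 1 is trivial if $e=0$. Otherwise, apply Theorem 3(1) to the models of Lemma 2, including any independent randomization in $\mathcal F_0$. Choose $v_N$ to nearly attain the supremum, and let $P_c$ be the law of the observed process under $P_{N,v_N}$.

For part 2, take a subsequence along which (10) holds. Theorem 3(2) applies with $\hat N=\hat\sigma K$. The restriction of $T$ to $[K/m,\lceil mK\rceil]$ is inactive with probability tending to one. By uniform integrability and the monotonicity of $\Psi$,

$$\limsup\mathcal R\le\mathbb E\Psi(e'\vee e_0)\le\Psi(e\vee e_0).$$

When $d=0$, we simply have $T/N\to1$ in probability and $\mathcal R\to1$.

For (9), the normalized error converges to $\sqrt{e'}B_t/t$ at time $t=\sqrt{e'\vee e_0}$. The limiting loss has conditional mean $e'/t+t\le2\sqrt{e\vee e_0}$, and uniform integrability finishes the proof. Every sequence $c\to0$ contains such a subsequence, so both bounds hold as $c\to0$. □

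## 5 SUMMARY AND CONCLUDING REMARKS

We have determined the first-order local minimax risk for estimating a steady-state mean under A.1–A.2, when either control means or the whole autocovariance function are known. Relative to the best fixed run length, it is $\Psi(e)$ if the sample mean must be reported and $\sqrt e$ if any estimator may be used. Stopping alone therefore recovers part, but not all, of the gain from control variates when $0<e<1$. The optimal rule is the familiar plug-in rule with an added index factor.

Theorem 3 gives the general principle. Under its hypotheses and uniform integrability, imitating the best fixed run length is optimal precisely when the reported estimator is efficient, and the index rule is optimal otherwise. We have verified those hypotheses only for the steady-state mean. For quantiles and other functionals, they would require a Bahadur-type representation that is uniform over the local alternatives. Our results are first order and scalar, and we have no closed form for $\Psi$ or $\Gamma_e$.
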